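\documentclass[12pt]{amsart}
\usepackage{amssymb}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{la}[thm]{Lemma}
\DeclareMathOperator{\sh}{sh}

\title[New Bounds for Vamos Secret Sharing Rates]{Nonlinear Schemes and New Bounds for the Information Rates of the Access Structures Induced by the Vamos Matroid}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The information rates of the access structures $V_1$ and $V_6$ induced by the Vamos matroid are at least $3/4$, and no linear scheme does better. Metcalf-Burton bounded these rates above by $19/21$ and $17/19$, and later authors lowered her bounds. We show that such bounds can never reach $3/4$: for perfect schemes, with shares measured by Shannon entropy, both rates are at least $17/21$. We also lower the upper bound for $V_6$ to $167/191$.
\end{abstract}

\maketitle

\section{Introduction}

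In a secret sharing scheme a {\it dealer} gives a share to each member of a set $P$ of participants. The {\it qualified} subsets of $P$ can compute the secret from their shares, and the other subsets learn nothing about it. The qualified sets form the {\it access structure}. Its {\it information rate} is the supremum, over all schemes, of the entropy of the secret divided by the largest entropy of a share.

The two access structures $V_1$ and $V_6$ that come from the Vamos matroid are a standard test for methods of estimating this rate. Mart\'i-Farr\'e and Padr\'o \cite{MFP} gave linear schemes of rate $3/4$ for both. Beimel, Livne, and Padr\'o \cite{BLP} used a non-Shannon information inequality to prove the upper bounds $10/11$ for $V_1$ and $9/10$ for $V_6$. Metcalf-Burton \cite{MB} reduced these to $19/21$ and $17/19$, and reached $8/9$ for $V_1$ in the journal version of her paper. The bound for $V_1$ then fell to $59/67$ (Gharahi \cite{Gh}), to $29/33$ (Farr\`as, Kaced, Mart\'in, and Padr\'o \cite{FKMP}), and to $491/561$ (G\"urp{\i}nar and Romashchenko \cite{GR}). The last of these is the smallest published upper bound we know for either structure. To our knowledge the lower bound has stayed at $3/4$, which was shown in \cite{FKMP} to be the exact rate for linear schemes.

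Here we prove that both rates are at least $17/21$. Nonlinear schemes are therefore strictly better than linear ones for $V_1$ and $V_6$. Our schemes are perfect, but they are not explicit, and they use the fact that shares are measured by entropy: with small probability a share is long. We also prove that the rate of $V_6$ is at most $167/191$. We give no new upper bound for $V_1$.

\section{Secret Sharing Schemes}

All random variables take finitely many values, and logarithms are to base $2$. We identify each participant with his share and the dealer with the secret $S$, and we write unions by juxtaposition. A {\it (perfect) scheme} $\Sigma$ for an access structure $\Gamma$ is a joint distribution of the secret and the shares such that $H(S)>0$ and
\begin{itemize}
\item $H(S|X)=0$ for $X\in\Gamma$,
\item $H(S|X)=H(S)$ for $X\notin\Gamma$.
\end{itemize}
Its rate is $\rho(\Sigma)=H(S)/\max_{i\in P}H(i)$, and $\rho(\Gamma)$ is the supremum of $\rho(\Sigma)$ over all schemes for $\Gamma$.

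We will use a familiar device (see \cite{BL}). To {\it split} an element of a finite cyclic group among a nonempty set $G$ is to assign to the members of $G$ {\it pieces} which are uniformly random subject to having that element as their sum. The pieces of any proper subset of $G$ are uniform and independent of the element. Different splittings always use independent randomness.

\section{Normalized Entropy}

Fix a scheme. As in \cite{BLP,MB}, put
\[
h(X)=\frac{H(X)}{H(S)},\qquad \lambda=\max_{i\in P}h(i)-1,
\]
so that
\begin{equation}\label{rate}
\rho(\Sigma)=\frac1{1+\lambda}.
\end{equation}
We write $h(X|Y)=h(XY)-h(Y)$ and
\[
I(X;Y|Z)=h(XZ)+h(YZ)-h(XYZ)-h(Z),
\]
omitting $Z$ when it is empty. The same expression will be applied to set functions other than $h$. The nonnegativity of $I$ and the chain rule are used without comment. The next lemma is standard and appears in \cite{MB}.

\begin{la}\label{basic}
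If $X\notin\Gamma$ and $XY\in\Gamma$, then $h(Y|X)\geq1$. If $Y$ is a single participant, then also $I(X;Y)\leq\lambda$.
\end{la}
\begin{proof}
We have $h(Y|X)\geq I(Y;S|X)=1$ and $I(X;Y)=h(Y)-h(Y|X)$.
\end{proof}

Any joint distribution can be extended by a {\it copy $Y'$ of $Y$ over $X$} \cite{ZY98,DFZ}. This is a fresh sample from the conditional distribution of $Y$ given $X$. Thus $(X,Y')$ is distributed as $(X,Y)$, and $Y'$ is independent of all earlier variables given $X$.

\section{Almost Entropic Functions}

A function on the subsets of a finite set $E$ is {\it almost entropic} if it is a limit of entropy functions of families of random variables indexed by $E$. We need three published facts.
\begin{itemize}
\item[(F1)] A nonnegative linear combination of almost entropic functions is almost entropic \cite{ZY97}.
\item[(F2)] If $g$ is almost entropic, so is its {\it tight part} \cite{MC},
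\[
X\mapsto g(X)-\sum_{i\in X}\bigl(g(E)-g(E\setminus\{i\})\bigr).
\]
\item[(F3)] Let $g$ be almost entropic, and let $\ell(X)=\sum_{i\in X}\ell(i)$ with all $\ell(i)\geq0$. Then the {\it convolution}
\[
X\mapsto\min_{Y\subseteq X}\bigl(g(Y)+\ell(X\setminus Y)\bigr)
\]
is almost entropic \cite{Ma,MC}.
\end{itemize}
The tight part takes the same value on $E$ as on each set $E\setminus\{i\}$. Passing to it does not change $I(X;Y|Z)$ when $X,Y,Z$ are disjoint.

\section{The Vamos Matroid}

We keep the notation of \cite{MB}. The ground set is the union of the {\it Vamos pairs} $A=\{v_1,v_2\}$, $B=\{v_3,v_4\}$, $C=\{v_5,v_6\}$, and $D=\{v_7,v_8\}$. The matroid has rank $4$, and its only circuits with fewer than five elements are $AB$, $AC$, $BC$, $BD$, and $CD$. We call these five sets {\it planes}.

The dealer $S$ is $v_1$ in $V_1$ and $v_6$ in $V_6$, and $P$ consists of the other seven elements. A set $X\subseteq P$ is qualified exactly when either $XS$ is a plane, or $|X|\geq4$ and $X$ is not a plane.

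In this section we find an almost entropic function that behaves like a scheme of rate $17/21$. We begin by treating each Vamos pair as a single variable.

\begin{la}\label{four}
The following functions $g_1$ and $g_6$ on the subsets of $\{A,B,C,D\}$ are almost entropic. The last column gives their value $N$ on every set of three or four pairs.
\[
\begin{array}{c|cccc|cccccc|c}
 &A&B&C&D&AB&AC&BC&BD&CD&AD&N\\ \hline
g_1&38&42&42&46&63&63&67&67&67&80&84\\
g_6&42&42&38&42&63&63&63&63&63&80&80
\end{array}
\]
\end{la}

The coordinates in the proof are those of Mat\'u\v s and Csirmaz \cite{MC}. Our distributions are perturbations of the four-atom distribution that violates Ingleton's inequality (see \cite{DFZ}). Improving on that distribution by adding atoms and passing to the tight part is also an idea from \cite{MC}.

\begin{proof}
Consider the set functions on $\{A,B,C,D\}$ that vanish on the empty set and are constant on the sets of size at least three. They form a vector space of dimension $11$.

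For $X\subseteq\{A,B,C,D\}$, let $e_X$ be the entropy function obtained by giving one common fair bit to the members of $X$. Let $p_X$ be obtained by splitting $0\in\mathbb Z_2$ among $X$. In both cases the variables outside $X$ are constant. Let $r$ be the rank function of the Vamos matroid on unions of pairs, and put
\[
J=I(B;C)-I(B;C|A)-I(B;C|D)-I(A;D).
\]
The eleven functions in the second column of the table below lie in our space. Each expression in the first column equals $1$ on the function beside it and $0$ on the other ten. Hence these functions form a basis, and the expressions are the coordinates in that basis. The columns headed $g_1$ and $g_6$ list the coordinates of $g_1$ and $g_6$.
\[
\begin{array}{l|l|cc|cc}
\text{coordinate}&\text{basis}&g_1&u_1&g_6&u_6\\ \hline
I(A;D)&e_{ABCD}&4&1.458&4&2.448\\
I(B;C|A)&e_{BCD}&4&2.993&4&1.752\\
I(B;C|D)&e_{ABC}&4&0&4&1.752\\
I(A;B|C)&e_{AB}&4&3.291&8&7.374\\
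I(A;C|B)&e_{AC}&4&3.291&4&3.632\\
I(B;D|C)&e_{BD}&8&6.629&8&7.374\\
I(C;D|B)&e_{CD}&8&6.629&4&3.632\\
I(A;D|B)&p_{ABD}&4&2.855&4&3.327\\
I(A;D|C)&p_{ACD}&4&2.855&8&2.162\\
I(B;C|AD)&p_{ABCD}&4&0&0&0\\ \hline
J&r&5&4.291&5&4.643
\end{array}
\]

To define $u_1$ and $u_6$, let $A,B,C,D$ be bits whose joint probabilities are proportional to the following weights.
\[
\begin{array}{c|ccccccc|c}
ABCD&0000&1000&1100&0101&0111&1110&1111&\text{total}\\ \hline
u_1&10&1&5&5&1&0&10&32\\
u_6&13&0&5&5&1&1&10&35
\end{array}
\]
Let $u_j$ be the tight part of the entropy function, multiplied by the total weight. It lies in our space, and it is almost entropic by (F1) and (F2). If $F(X)$ is the sum of $t\log t$ over the weights $t$ of the marginal on $X$, then for $u_j$ we have
\[
I(X;Y|Z)=F(XYZ)+F(Z)-F(XZ)-F(YZ).
\]
For example, the coordinate $I(B;D|C)$ of $u_1$ is
\[
21\log21-16\log16-10\log10+5\log5.
\]
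This formula gives the columns headed $u_1$ and $u_6$ with error less than $0.001$. The zeros are exact, because in those cases each value of the condition determines $B$ or determines $C$.

Now put $\theta_j=5/J(u_j)$, so that $0<\theta_1<1.17$ and $0<\theta_6<1.08$. By the table, $g_j-\theta_ju_j$ has last coordinate $0$ and all other coordinates nonnegative. So $g_j$ is a nonnegative combination of $u_j$ and the first ten basis functions, and (F1) applies.
\end{proof}

We next cut each variable in two by a convolution. Csirmaz \cite{Cs} used this kind of cutting to obtain almost entropic secret sharing from a small distribution.

\begin{la}\label{eight}
For $\Gamma=V_1$ and for $\Gamma=V_6$ there is an almost entropic function $f$ on the subsets of $PS$ such that $f(S)=17$, $f(i)=21$ for $i\in P$, and for all $X\subseteq P$
\[
f(XS)-f(X)=\begin{cases}0&\text{if }X\in\Gamma,\\17&\text{if }X\notin\Gamma.\end{cases}
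\]
\end{la}
\begin{proof}
Take $g_1$ for $V_1$ and $g_6$ for $V_6$. For $Y\subseteq PS$, let $g(Y)$ be the value of this function on the set of pairs that meet $Y$. This amounts to duplicating each variable, so $g$ is almost entropic. Put $\ell(S)=17$ and $\ell(i)=21$ for $i\in P$, and let $f$ be the convolution in (F3).

The choices $Y=\emptyset$ and $Y=X$ give $f(X)\leq\min(\ell(X),N)$. We check when $g(Y)+\ell(X\setminus Y)$ can be smaller.
\begin{itemize}
\item If $Y$ meets at most two pairs and $|Y|\leq3$, then $g(Y)\geq\ell(Y)$, so the sum is at least $\ell(X)$.
\item If $Y$ meets three or four pairs, the sum is at least $N$.
\item If $Y$ is a union of two pairs and $Y\neq X$, the sum is again at least $N$. For $V_6$ it is at least $63+17$. For $V_1$ it is at least $63+21$ when $S\in Y$, and at least $67+17$ otherwise.
\end{itemize}
The only remaining case is that $Y=X$ is a union of two pairs. Since $g(AD)=\min(\ell(AD),N)$, we conclude that $f(X)=g(X)$ for planes and $f(X)=\min(\ell(X),N)$ for all other sets.

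Now let $X\subseteq P$. If $|X|\leq2$, then $f(XS)-f(X)=17$. If $|X|=3$, then $f(X)=63$, while $f(XS)$ is $63$ when $XS$ is a plane and $80$ otherwise. If $X$ is a plane, then $f(X)=N-17$ and $f(XS)=N$. In every other case $f(X)=f(XS)=N$.
\end{proof}

\section{From Approximate to Perfect Secrecy}

Random variables whose entropies are close to $f$ need not form a perfect scheme. Approximate schemes of this sort are studied in \cite{Ka,Cs,JK}. We remove the errors in two stages. Throughout this section $\Gamma$ is $V_1$ or $V_6$.

A {\it draft} consists of a finite set of secrets, a finite alphabet $\mathcal Y_i$ for each $i\in P$, and for each secret $\sigma$ a finite measure $\mu_\sigma$ on $\prod_i\mathcal Y_i$. The measures need not have total mass $1$. Each alphabet is partitioned into {\it short} and {\it long} values, and $\sh(y)$ denotes the set of $i$ for which $y_i$ is short. We write $\mu_\sigma(y_U)$ for the marginal weight of $y_U=(y_i)_{i\in U}$.

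A draft is {\it correct} if, for each $Q\in\Gamma$, every $y_Q$ has positive weight for at most one secret. It is {\it $\varepsilon$-private} if
\[
\mu_\sigma(\sh(y)=X,\ y_U)\leq(1+\varepsilon)\,\mu_{\sigma'}(\sh(y)=X,\ y_U)
\]
for all secrets $\sigma,\sigma'$, all $X\subseteq P$, all $U\notin\Gamma$, and all $y_U$.

The first stage uses type classes, as in \cite{CY}, and a standard random covering argument.

\begin{la}\label{draft}
There is a constant $K$ with the following property. For each $\eta>0$ and all large $n$, there is a correct, $(3/n)$-private draft with at least $2^{(17-\eta)n}$ secrets, in which every $\mu_\sigma$ has mass $1$, all values are short, and $\log|\mathcal Y_i|\leq(21+K\eta)n$.
\end{la}
\begin{proof}
Choose random variables indexed by $PS$ whose joint entropies are all within $\eta/2$ of the function $f$ of lemma \ref{eight}. Round their joint distribution to multiples of $1/n$, and let $\Omega$ be the set of sequences of $n$ outcomes having exactly these frequencies. Let $\Omega_X$ be the projection of $\Omega$ to the variables in $X$. By Stirling's formula, for large $n$,
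\[
\bigl|\log|\Omega_X|-nf(X)\bigr|\leq\eta n\qquad\text{for all }X\subseteq PS.
\]
Permutations of the $n$ positions act transitively on $\Omega$. Hence the uniform distribution on $\Omega$ has uniform marginals.

Identify $\Omega_S$ with $\mathbb Z_M$. This will be the set of secrets. For $X\subseteq P$ and $x\in\Omega_X$, let $L(x)\subseteq\mathbb Z_M$ be the set of dealer's coordinates that occur together with $x$. Then $|L(x)|=|\Omega_{XS}|/|\Omega_X|$, and so
\[
|L(x)|\leq2^{2\eta n}\ \text{ if }X\in\Gamma,\qquad
|L(x)|\geq2^{-3\eta n}M\ \text{ if }X\notin\Gamma.
\]

Let $k=\lceil2^{4\eta n}\rceil$, and choose $t_1,\dots,t_k\in\mathbb Z_M$ uniformly and independently. For $U\notin\Gamma$, $x\in\Omega_U$, and $\sigma\in\mathbb Z_M$, let $\nu(x,\sigma)$ be the number of $j$ with $\sigma+t_j\in L(x)$. This number is binomial with mean $k|L(x)|/M\geq2^{\eta n}$. By Chernoff's bound, its relative deviation from the mean exceeds $1/n$ with probability at most $2\exp(-2^{\eta n}/(3n^2))$. There are only $2^{O(n)}$ triples $(U,x,\sigma)$, so we can fix the $t_j$ in such a way that no such deviation occurs.

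To share $\sigma$, choose $j$ uniformly, and then choose a uniform element $x$ of $\Omega$ with dealer's coordinate $\sigma+t_j$. Give $x_i$ to participant $i$. In addition, for each $Q\in\Gamma$, split among $Q$ a message consisting of $j$ and the position of $\sigma+t_j$ in a fixed ordering of $L(x_Q)$. Each message takes $6\eta n+O(1)$ bits, which gives the bound on the alphabets.

A qualified set recovers $j$ and $\sigma+t_j$, and hence $\sigma$. An unqualified set $U$ contains no $Q\in\Gamma$, so its pieces are uniform and independent of $x_U$ and $\sigma$. The probability of $x_U$ is $\nu(x_U,\sigma)M/(k|\Omega_{US}|)$. As $\sigma$ varies, this changes by a factor of at most $(n+1)/(n-1)\leq1+3/n$.
\end{proof}

The second stage cancels the remaining dependence on the secret by adding rare outcomes. For $R\subseteq T\notin\Gamma$, call a draft {\it exact at $(R,T)$} if $\mu_\sigma(y_T)$ is independent of $\sigma$ for every $y_T$ whose set of short coordinates is $R$. List all such pairs $(R,T)$, including $(\emptyset,\emptyset)$, so that larger $|R|$ comes first and, for equal $|R|$, smaller $|T|$ comes first.

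\begin{la}\label{repair}
Let $0<\varepsilon<1$, and put
\[
\alpha=\frac{1+\sqrt\varepsilon}{1+\varepsilon}-1,\qquad
\beta=(1+\sqrt\varepsilon)(1+\varepsilon)-1,\qquad
\varepsilon'=(1+\varepsilon)\frac\beta\alpha-1.
\]
Suppose a draft is correct, $\varepsilon$-private, and exact at every pair before $(R,T)$. Then there is a draft with the same secrets and the same short values which is correct, $\varepsilon'$-private, and exact at $(R,T)$ and at every earlier pair. Moreover:
\begin{enumerate}
\item outcomes in which all values are short keep their weights;
\item the mass of each $\mu_\sigma$ grows by a factor of at most $1+\beta$;
\item $1+\max_i\log|\mathcal Y_i|$ grows by at most an absolute constant factor.
\end{enumerate}
\end{la}

Both $\alpha$ and $\beta$ are positive and asymptotic to $\sqrt\varepsilon$, so $\beta$ and $\varepsilon'$ tend to $0$ with $\varepsilon$.

\begin{proof}
Fix a secret $\sigma_0$. For $y$ with $\mu_\sigma(y)>0$ and $\sh(y)\cap T=R$, put
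\[
\omega_\sigma(y)=(1+\sqrt\varepsilon)\frac{\mu_{\sigma_0}(y_T)}{\mu_\sigma(y_T)}-1.
\]
By $\varepsilon$-privacy, $\alpha\leq\omega_\sigma(y)\leq\beta$. For all other $y$ put $\omega_\sigma(y)=0$.

Let $\mathcal G$ be the family of sets $G\subseteq P\setminus R$ with $GR\in\Gamma$. These sets are nonempty. For each $G\in\mathcal G$, identify the possible tuples $y_G$ with the nonzero elements of a cyclic group. The new measure for $\sigma$ is the sum of two parts.

{\it Ordinary part.} Take $y$ with weight $\mu_\sigma(y)$, and split $0$ among each $G\in\mathcal G$. If $y_i$ is short, participant $i$ receives only $y_i$. If $y_i$ is long, he receives $y_i$ and the list of his pieces.

{\it Extra part.} Take $y$ with weight $\omega_\sigma(y)\mu_\sigma(y)$, and split $y_G$ among each $G\in\mathcal G$. A member of $R$ receives his short value $y_i$. A member of $T\setminus R$ receives his long value $y_i$ and the list of his pieces. Everyone else receives a new symbol $\bot$ and the list of his pieces.

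Every new value that includes a list, even an empty one, is declared long. Thus in the extra part the set of participants with short values is exactly $R$. Statements (1)--(3) follow directly from the construction.

{\it Correctness.} Let $Q\in\Gamma$, so that $G=Q\setminus R$ belongs to $\mathcal G$. If a member of $G$ holds a short value, the outcome is ordinary. Otherwise the members of $G$ add their pieces for $G$. A sum of $0$ shows that the outcome is ordinary, and any other sum reveals $y_G$. In all cases $Q$ learns $y_Q$, which determines $\sigma$.

{\it Privacy.} Let $U\notin\Gamma$. In either part, the new set of short coordinates and the new shares of $U$ are obtained from $(\sh(y),y_U)$ by a random rule that does not involve $\sigma$. So the ordinary part is $\varepsilon$-private. The factor $\omega_\sigma(y)$ lies in $[\alpha,\beta]$ on an event determined by $\sh(y)$ and vanishes elsewhere. So the extra part is $\varepsilon'$-private, and therefore so is the sum.

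{\it Exactness.} Let $(R',U)$ be $(R,T)$ or an earlier pair. For an earlier pair, the contribution of the ordinary part is independent of $\sigma$ by hypothesis. The extra part contributes only if $R'=R\cap U$. Since $|R'|\geq|R|$, it remains to treat $R'=R\subseteq U$. In that case $U$ contains no member of $\mathcal G$, because $U$ is unqualified. In both parts, then, the pieces held by $U$ are uniform and independent of $y$, and we may ignore them.

The extra part gives a tuple $y_T$ with short set $R$ the weight
\begin{equation}\label{extra}
(1+\sqrt\varepsilon)\mu_{\sigma_0}(y_T)-\mu_\sigma(y_T).
\end{equation}
If $U=T$, adding the ordinary weight $\mu_\sigma(y_T)$ removes the dependence on $\sigma$.

If $U\neq T$, then $|U|\leq|T|$, so there is some $i\in T\setminus U$. We have
\[
\sum_{y_i\text{ long}}\mu_\sigma(y_T)=\mu_\sigma(y_{T\setminus\{i\}})-\sum_{y_i\text{ short}}\mu_\sigma(y_T).
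\]
The right side is independent of $\sigma$, by exactness at the earlier pairs $(R,T\setminus\{i\})$ and $(R\cup\{i\},T)$. Hence the sum of \eqref{extra} over the long values of $y_i$ is independent of $\sigma$. Apart from the pieces, what $U$ sees in the extra part is a function of $y_{T\setminus\{i\}}$. So this contribution is also independent of $\sigma$.
\end{proof}

\section{Auxiliary Random Variables}

We now prepare the upper bound on the rate. Fix a scheme for $V_6$, and write $A=\{a_1,a_2\}$, $B=\{b_1,b_2\}$, $C=\{c,S\}$, and $D=\{d_1,d_2\}$. The only qualified triples are $cA$, $cB$, and $cD$. The only unqualified sets of more than three participants are $AB$ and $BD$.

For a random variable $Z$ jointly distributed with $BCD$, put
\[
\Phi(Z)=I(Z;B)+I(Z;C)+I(Z;D)-2I(Z;BCD).
\]
The next lemma adapts a step from \cite{MMRV}. It gains by treating $a_1$ and $a_2$ separately.

\begin{la}\label{phi}
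$\Phi(Z)\leq2\lambda$ for every $Z$.
\end{la}
\begin{proof}
Since $\Phi(Z)$ depends only on the distribution of $(Z,B,C,D)$, we may assume that $I(Z;A|BCD)=0$. Write $E(X)=I(Z;ABCD|X)$. Then $\Phi(Z)=I(Z;C)-E(B)-E(D)$. The chain rule gives
\begin{align*}
I(Z;C)&\leq I(C;a_2)+I(Z;a_1|a_2)+I(Z;C|A),\\
I(Z;a_1|a_2)&\leq I(a_1;D|a_2)+E(D),\\
I(Z;C|A)&\leq I(B;C|A)+E(B).
\end{align*}
Adding these, we get
\[
\Phi(Z)\leq I(a_1;D|a_2)+I(C;a_2)+I(B;C|A).
\]
The first term is at most $I(a_1;Da_2)\leq\lambda$, by lemma \ref{basic}. Since $ca_2$ is unqualified and $cA$ is qualified, the other two terms equal $I(c;a_2)$ and $I(c;B|A)$. Their sum is at most $I(c;AB)\leq\lambda$.
\end{proof}

Put
\[
m=I(B;D)-I(B;D|C)=I(B;C)-I(B;C|D).
\]
For constant $W$, the next lemma is a version of inequality (122) of Dougherty, Freiling, and Zeger \cite{DFZ}, with the terms involving the fourth variable replaced by the bound of lemma \ref{phi}. As in \cite{GR}, we work with the copies directly.

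\begin{la}\label{copies}
Let $W$ satisfy $I(W;C|BD)=0$, and put $p=I(W;D|BC)$ and $q=I(W;B|CD)$. Then
\begin{align*}
2m\leq{}&4\lambda+I(B;D|C)+2I(B;C|D)+3I(C;D|B)\\
&+3p+3q-I(W;BD|C).
\end{align*}
\end{la}
\begin{proof}
Write $I_W$ for mutual information with $W$ added to the condition, and define
\begin{align*}
\Delta(Z)={}&I_W(B;D|Z)-I_W(B;D|CZ)\\
&+I_W(Z;B|CD)+I_W(Z;C|BD)+I_W(Z;D|BC).
\end{align*}
Expanding into entropies and using $I(W;C|BD)=0$, we find that $\Phi(WZ)=m-p-q-\Delta(Z)$. By lemma \ref{phi},
\begin{equation}\label{delta}
m\leq2\lambda+p+q+\Delta(Z).
\end{equation}

Let $C'$ be a copy of $C$ over $WBD$, and then let $B'$ be a copy of $B$ over $WCC'D$. The distribution of $(W,B,B',C,C',D)$ is unchanged by exchanging $B$ with $B'$, and also by exchanging $C$ with $C'$. Put
\begin{align*}
x&=I_W(B;C|D),&y&=I_W(C;D|B),\\
w&=I_W(B;D|C),&\gamma&=I_W(B;D|CC').
\end{align*}
Since $I_W(C';C|BD)=0$, we have $I_W(C';B|CD)\leq I_W(C';BC|D)=x$, and likewise $I_W(C';D|BC)\leq y$. Therefore
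\[
\Delta(C')\leq w-\gamma+x+y.
\]

Next we bound $\Delta(B')$. Its first two terms equal
\[
I_W(C;D|B')-I_W(C;D|BB')\leq y.
\]
Since $I_W(B;B'|CC'D)=0$, its last term satisfies
\[
I_W(B';D|BC)\leq I_W(C';D|BC)+I_W(B';BD|CC')\leq y+\gamma.
\]
For the other two terms, the same independence gives
\[
x\geq I_W(B;C'|CD)=I_W(B;B'|CD)+I_W(B;C'|B'CD),
\]
and the two symmetries, followed by $I_W(C';C|BD)=0$, give
\begin{align*}
I_W(B;C'|B'CD)&=I_W(B';C|BC'D)\\
&=I_W(B'C';C|BD)\geq I_W(B';C|BD).
\end{align*}
So those two terms total at most $x$, and $\Delta(B')\leq x+2y+\gamma$.

Adding \eqref{delta} for $Z=C'$ and $Z=B'$, we obtain
\[
2m\leq4\lambda+2p+2q+w+2x+3y.
\]
The hypothesis on $W$ gives $x\leq I(B;C|D)$ and $y\leq I(C;D|B)$. The chain rule gives $w=I(B;D|C)+p+q-I(W;BD|C)$. Substituting these proves the lemma.
\end{proof}

\section{New Bounds For Lambda}

\begin{thm}\label{schemes}
For each of $V_1$ and $V_6$ and every $\delta>0$, there is a perfect scheme with a uniformly distributed secret and $\lambda\leq4/17+\delta$.
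\end{thm}
\begin{proof}
Fix a small $\eta>0$ and let $n\to\infty$. Start with the draft of lemma \ref{draft}, and apply lemma \ref{repair} to each pair $(R,T)$ in turn. There are at most $3^7$ steps. The privacy parameter therefore tends to $0$ at every step, and the lemma remains applicable for large $n$.

The final draft is correct and exact at every pair. In particular, exactness at $(\emptyset,\emptyset)$ says that all the $\mu_\sigma$ have the same mass. Divide by this mass and choose the secret uniformly. Qualified sets determine the secret, and the shares of each unqualified set are independent of it. So we have a perfect scheme, with $H(S)\geq(17-\eta)n$.

Before the division, the outcomes with only short values had mass $1$ by (1), and the total mass was $1+o(1)$ by (2). Hence a share is long with probability $o(1)$. By (3), every alphabet has size $2^{O(n)}$. Conditioning on whether the share is short, we get
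\[
H(i)\leq1+(21+K\eta)n+o(n)
\]
for each participant $i$. Thus
\[
1+\lambda\leq\frac{21+K\eta}{17-\eta}+o(1).
\]
Choosing $\eta$ small and then $n$ large finishes the proof.
\end{proof}

\begin{thm}\label{bound}
Every perfect scheme for $V_6$ has $24/167\leq\lambda$.
\end{thm}
\begin{proof}
Exchanging $a_1$ with $d_1$ and $a_2$ with $d_2$ preserves $V_6$. Run the given scheme and its image under this exchange independently, on two independent secrets. This does not increase $\lambda$, so we may assume that
\[
I(A;B)=I(B;D),\qquad I(a_1;b_1)=I(b_1;d_1).
\]
Put
\[
\tau=1+2\lambda-I(B;D),\qquad\iota=I(a_1;b_1),\qquad\kappa=I(c;B).
\]

The sets $cB$ and $cD$ are qualified, and $I(c;BD)\leq\lambda$ by lemma \ref{basic}. Hence
\[
I(B;C)=1+\kappa,\qquad I(B;C|D)\leq\lambda,\qquad I(C;D|B)\leq\lambda-\kappa.
\]
It follows that $m\geq1-\lambda$ and that $I(B;D|C)=I(B;D)-m\leq3\lambda-\tau$. Lemma \ref{copies} now gives
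\begin{equation}\label{master}
2\leq14\lambda-\tau-3\kappa+3p+3q-I(W;BD|C).
\end{equation}
Taking $W$ constant, we get
\begin{equation}\label{first}
2\leq14\lambda-\tau.
\end{equation}

For a second inequality, let $W$ be a copy of $a_1$ over $BD$, and put $p_0=I(a_1;D|B)$. Then $p=p_0-I(W;C|B)$. By lemma \ref{basic},
\[
p\leq p_0=h(D|B)-h(D|Ba_1)\leq h(D)-I(B;D)-1\leq\tau.
\]
The same argument with $B$ and $D$ exchanged gives $q\leq\tau$.

We bound $I(W;BD|C)$ from below in two ways. Since $cb_1$ is unqualified, $I(C;b_1)=I(c;b_1)\leq\kappa$. Therefore
\begin{equation}\label{one}
I(W;BD|C)\geq I(W;b_1|C)+p\geq\iota-\kappa+p.
\end{equation}
Since $cb_1d_1$ is unqualified, $I(S;b_1d_1|c)=0$. Therefore
\[
I(W;BD|C)\geq I(W;b_1d_1|c)\geq I(a_1;b_1d_1)-I(W;c).
\]
Here $I(W;c)\leq\kappa+I(W;C|B)=\kappa+p_0-p$. The term $I(a_1;b_1d_1)$ is the difference of
\[
I(a_1;BD)=I(a_1;B)+p_0\geq I(A;B)-h(a_2)+p_0\geq\lambda-\tau+p_0
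\]
and, using lemma \ref{basic} for the unqualified set $a_1b_1d_1$,
\begin{align*}
I(a_1;BD|b_1d_1)&\leq h(BD|b_1d_1)-1\\
&=h(B|b_1)+h(D|d_1)-I(B;D)+\iota-1\leq\tau+\iota.
\end{align*}
Combining these estimates gives
\begin{equation}\label{two}
I(W;BD|C)\geq\lambda-2\tau-\iota-\kappa+p.
\end{equation}

Substitute the average of \eqref{one} and \eqref{two} into \eqref{master}. The result is
\[
2\leq\tfrac{27}2\lambda-2\kappa+2p+3q\leq\tfrac{27}2\lambda+5\tau.
\]
Adding five times \eqref{first} cancels $\tau$ and leaves $12\leq\frac{167}2\lambda$.
\end{proof}

\section{Conclusion}

Theorem \ref{schemes} and equation \eqref{rate} show that both access structures have perfect schemes of rate at least $17/21-o(1)$. Together with the upper bound of \cite{GR}, this gives
\[
0.8095<\frac{17}{21}\leq\rho(V_1)\leq\frac{491}{561}<0.8753.
\]
For the other structure, theorems \ref{schemes} and \ref{bound} give
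\[
0.8095<\frac{17}{21}\leq\rho(V_6)\leq\frac{167}{191}<0.8744.
\]
In particular, neither rate equals the linear rate $3/4$, and no information inequality can bring the upper bounds of \cite{MB} below $17/21$. The exact rates remain unknown.

\end{document}
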